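# Lower-Level Agnostic Bilevel Optimization with Non-Unique Solutions: The Optimal Response Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In lower-level (LL) agnostic bilevel optimization, the upper-level (UL) learner sees only the responses of a black-box LL solver. Existing guarantees need the response to be a function of the UL variable. This fails when the LL problem has a manifold of solutions and the solver is warm-started. We determine how many responses are then needed to reach an $\epsilon$-stationary point of the optimistic problem. The answer depends on an integer $r$, the depth of Lie brackets needed to span the solution manifold.

We propose Loop-BiO, which uses only responses and UL values, and prove matching lower bounds on every instance of finite depth whose stationary points are nondegenerate and have depth $r$. Against solvers that agree with gradient descent up to second-order errors, the optimal complexity is $\Theta(\log(1/\epsilon))$ for $r=2$ and $\Theta(\epsilon^{-(1-2/r)})$ for $r\ge3$. Against stochastic solvers with unbiased first-order errors, it is $\widetilde\Theta(\epsilon^{-(2-2/r)})$, apart from one boundary case. With biased first-order errors, no number of responses suffices. The lower bounds hold even if the learner knows both objectives and the solver.

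Finally, we compute $r$ for generic overparameterized least-squares problems. With $d\ge2$ UL variables, $m$ residuals and $k$-dimensional solution sets, linear convergence under second-order errors is possible exactly when $k\le\binom d2-\binom{(d-m)_+}2$.

## 1 Introduction

Bilevel optimization couples an upper-level (UL) decision to the solution of a lower-level (LL) problem. When the LL problem has several solutions, the usual formulation is the optimistic one:

$$\min_{x\in\mathbb R^{d},\,y\in\mathbb R^{d_l}} f(x,y)\quad\text{s.t.}\quad y\in S(x)\triangleq\arg\min_{y'}g(x,y').\tag{1}$$

Qiu, Khanduri and Liu [1] formulated the *LL agnostic* setting, in which the learner submits $x$ to an external solver and receives an approximate LL solution. Neither $g$ nor the solver is known. Assuming an error bound and a unique LL solution, they obtain a hypergradient of norm $\epsilon$ in $\mathcal O(\epsilon^{-2})$ coordinate sweeps. For non-unique solutions, they suggest assuming that the solver follows a differentiable branch of $S$.

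However, overparameterized models have manifolds of solutions, and their solvers are commonly started from the previous response [5, 6]. To first order, a gradient solver then answers a change $a$ of $x$ by the change $Ja$ of $y$, where

$$J=-(\nabla^2_{yy}g)^{\dagger}\,\nabla^2_{yx}g.\tag{2}$$

In general, $J$ is not the Jacobian of any branch. When $x$ travels around a closed loop, $y$ returns to a different point of the same solution set. So the learner cannot repeat a query from the same state. Moreover, a zero of the hypergradient $\nabla_xf+J^\top\nabla_yf$ need not be stationary for Problem (1), because a loop may still decrease $f$.

That loops give access to new directions is classical geometry [10]. Our question is what they cost. Each query is a full LL solve, and each solve departs from Eq. (2) by a *drift* that the learner does not control. A loop of size $\rho$ that realizes a bracket of length $r$ moves $y$ by about $\rho^r$. When the loop is divided into $n$ queries, a gradient solver can accumulate drift of order $\rho^2/n$. Setting both quantities to $\epsilon$ suggests the cost $n=\epsilon^{-(1-2/r)}$. We show that an agnostic learner attains this cost and that no learner can improve on it.

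Our contributions are the following.

- We propose Loop-BiO, which reaches stationary points of Problem (1) using only LL responses and UL values. It never resets the solver, and it tolerates inexact solves (Theorems 4.7 and 4.8).
- We prove lower bounds on every nondegenerate instance, in both deterministic and stochastic settings (Theorem 4.9). They hold for every query sequence. Wherever they match the upper bounds, knowledge of $g$ therefore cannot improve the exponent.
- We give a formula for the depth $r$ at the stationary points of a generic least-squares problem, in all dimensions (Theorem 4.10). It yields a sharp threshold between linear and sublinear convergence (Corollary 4.11).

## 2 Related Work

We compare our results with three lines of research.

**1) Response-based Bilevel Optimization:** Sow, Ji and Liang [2] estimate the response Jacobian by finite differences while retaining UL gradients. LeGo-BiO [1] does so coordinate by coordinate, and [3, 4] treat black-box responses that may be nonsmooth. These works regard the response as a function of $x$. The smooth case with a unique solution is the case $r=1$ of this paper.

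**2) Bilevel Optimization with Non-Unique LL Solutions:** Methods for Polyak–Łojasiewicz lower levels [7, 8] and for manifold solution sets [9] use derivatives of $g$ and update $y$ themselves. Arbel and Mairal [5] derive Eq. (2) for the gradient-flow selection and study equilibria where the resulting hypergradient vanishes. Vicol et al. [6] observe that a warm-started LL variable can store much information about $f$, even when $x$ is low-dimensional. We quantify how fast a learner can exploit this dependence on history when only the solver moves $y$.

**3) Nonholonomic Control and Extremum Seeking:** Commutator loops and privileged coordinates are standard in motion planning [10, 14, 15]. Extremum seeking uses Lie brackets to optimize an unknown cost in continuous time [11–13]. In our setting the cost is the number of discrete control changes, and each change incurs an adversarial drift.

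Generic controllability and generic bracket growth are known for unconstrained vector fields [16, 17]. Those results do not apply directly, because the fields defined by Eq. (2) are constrained. Their growth is in fact slower when $m\le d-2$.

Our scale update comes from direct search [18], and our potential has a form used for stochastic trust regions [19]. The perpendicular perturbation in our stochastic lower bound is the move used in the games of Spencer [20] and of Kohn and Serfaty [21].

## 3 The Loop-BiO Algorithm

At time $t$, the learner submits $x_t$, receives $\bar y_t$, and computes the *observed value* $f(x_t,\bar y_t)$. Loop-BiO performs a coordinate search whose directions include closed loops in $x$.

A *word* is a sequence $I=(i_1,\dots,i_q)$ in $\{1,\dots,d\}$, of length $|I|=q$. We associate with it a polygonal path $\Gamma_I$. The path $\Gamma_{(i)}$ is one segment with displacement $\mathbf e_i$, and

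$$\Gamma_{(i,I)}=\Gamma_{(i)}\,\Gamma_I\,\Gamma_{(i)}^{-1}\,\Gamma_I^{-1}.$$

Paths are traversed from left to right, and $\Gamma^{-1}$ is $\Gamma$ traversed backwards. At scale $s$, the operation $\mathrm{Move}(I,\pm)$ moves $x$ along $s^{1/|I|}\Gamma_I^{\pm1}$, using $n$ equally spaced queries on each segment.

> **Algorithm 1** The Loop-BiO algorithm.
>
> **Input:** accuracy $\epsilon$, constant $\Lambda\ge1$, top scale $s_0$, word lengths $r\le R$. Set $s=s_0$.
>
> **while** $s>\epsilon/\Lambda^2$:
> 1. Set $q=R$ if $s=s_0$, and $q=r$ otherwise. Choose $n$ by Eq. (3) or Eq. (4).
> 2. *Sweep.* For each word $I$ with $|I|\le q$, perform $\mathrm{Move}(I,+)$. If this move increased the observed value, perform $\mathrm{Move}(I,-)$ twice.
> 3. If the sweep lowered the observed value by at least $\Lambda s^2$ (*success*), set $s\leftarrow\min\{2s,s_0\}$. Otherwise (*failure*), set $s\leftarrow s/2$.

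**Deterministic resolution.** Suppose a step of length $h$ causes drift $\mathcal O(h^p)$, where $1<p\le2$. We take

$$n=\big\lceil(\Lambda s^{p/q-1})^{1/(p-1)}\big\rceil.\tag{3}$$

**Stochastic resolution.** Suppose the drift has size $\mathcal O(h)$ and mean $\mathcal O(h^2)$. For a failure probability $\beta\in(0,1/2]$, we take

$$n=\big\lceil\Lambda^3s^{2/q-2}\log(1/(\beta s))\big\rceil.\tag{4}$$

Both choices keep the drift of a move at $\mathcal O(s/\Lambda)$, while its intended displacement has order $s$.

## 4 Theoretical Performance Analysis

Write $z=(x,y)$. Constants may depend on the instance, including its dimensions, and on the solver class. They do not depend on $\epsilon$, on $\beta$, or on the particular solver.

### 4.1 Assumptions

**Assumption 4.1 (LL Objective).** The function $g$ is $C^\infty$, each $S(x)$ is nonempty, and $\operatorname{dist}(y,S(x))\le\kappa\|\nabla_yg(x,y)\|$ for all $(x,y)$. On the graph of $S$, the norm of $J$ grows at most linearly in $\|z\|$.

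This is the error bound of [1] without uniqueness. Let $\mathcal M$ be the connected component of the graph of $S$ that contains the initial state $z_0$. By Lemma B.1, it is a smooth manifold of dimension $d+k$, where $k=\dim\ker\nabla^2_{yy}g$. The vector fields

$$X_i(z)=(\mathbf e_i,J(z)\mathbf e_i),\qquad i=1,\dots,d,$$

are smooth and tangent to $\mathcal M$. The *transport* $\mathcal T_a$ is the time-one flow of $\sum_ia_iX_i$. It changes $x$ by $a$, and the growth condition ensures that it is defined everywhere.

**Assumption 4.2 (UL Objective).** The function $f$ is $C^2$, and $\Omega=\{z\in\mathcal M:f(z)\le f(z_0)+1\}$ is compact.

Let $G(z)$ be the orthogonal projection of $\nabla f(z)$ onto $T_z\mathcal M$, and let $Z=\{z\in\Omega:G(z)=0\}$. The instance is *nondegenerate* if the Hessian of $f|_{\mathcal M}$ is nonsingular at every point of $Z$. Fix $\nu\in[0,2]$ such that, for some finite set $V\subset\mathbb R$,

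$$\operatorname{dist}(f(z),V)\le C\|G(z)\|^\nu\quad\text{on }\Omega.\tag{5}$$

One can always take $\nu=0$. If $f$ and $g$ are analytic, the Łojasiewicz inequality [22] and compactness allow $\nu=1$. If the instance is nondegenerate, then $Z$ is finite and $\operatorname{dist}(z,Z)\le C\|G(z)\|$ on $\Omega$, which allows $\nu=2$.

Define $X_{(i)}=X_i$ and $X_{(i,I)}=[X_i,X_I]$, where $[X,Y]=DY\,X-DX\,Y$. Put

$$\mathcal D^q(z)=\operatorname{span}\{X_I(z):|I|\le q\}.$$

The *depth* at $z$ is the least $q$ with $\mathcal D^q(z)=T_z\mathcal M$.

**Assumption 4.3 (Finite Depth).** The depth is at most $R$ on $\Omega$ and at most $r$ on $Z$.

Theorem 4.10 shows that this holds generically for least-squares problems with $d\ge2$.

We next describe the solver. Its *state* is a point $z_t=(x_t,y_t)\in\mathcal M$, and its response satisfies $\|\bar y_t-y_t\|\le\delta$. The step length and the drift are

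$$h_t=\|x_t-x_{t-1}\|,\qquad \Delta_t=z_t-\mathcal T_{x_t-x_{t-1}}(z_{t-1}).$$

Fix $K,h_0>0$. The next two assumptions are alternatives. Each is required only when $z_{t-1}\in\Omega$ and $h_t+\delta\le h_0$. Within these limits, the solver may depend arbitrarily on the history.

**Assumption 4.4 (Solver of Order $p$).** For a given $p\in[1,2]$, we have $\|\Delta_t\|\le K(h_t+\delta)^p$.

**Assumption 4.5 (Stochastic Solver).** We have $\|\Delta_t\|\le K(h_t+\delta)$ and $\|\mathbb E[\Delta_t\mid\mathcal F_{t-1}]\|\le K(h_t+\delta)^2$, where $\mathcal F_{t-1}$ contains the history and $x_t$.

Lemma B.2 gives examples. Warm-started gradient descent has order $2$. With varying bounded preconditioners it has order $1$. With unbiased random rounding of gradient entries to powers of two, it satisfies Assumption 4.5.

**Definition 4.6 ($\epsilon$-Stationarity).** A state $z_t$ is $\epsilon$-stationary if $z_t\in\Omega$ and $\|G(z_t)\|\le\epsilon$.

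The criterion concerns the solver's state because the learner cannot set $y$. When $k=0$, $\|G\|$ is equivalent to the usual hypergradient norm. Note that [1] measures the square of that norm.

### 4.2 Main Convergence Results

In both upper bounds, $\Lambda$ is a sufficiently large constant, and $s_0$ is then a sufficiently small constant. All statements are for sufficiently small $\epsilon$.

**Theorem 4.7 (Deterministic Setting).** *Let Assumptions 4.1–4.4 hold with $p>1$, and put*

$$\alpha=\max\Big\{0,\frac{r-p}{r(p-1)}\Big\}.$$

*There is $c>0$ such that, if $\delta\le c\,\epsilon^{p/(p-1)}$, Loop-BiO stops at an $\epsilon$-stationary state after*

$$\mathcal O\big(\epsilon^{-(\alpha+2-\nu)}+\log(1/\epsilon)\big)$$

*queries.*

The proof is in Appendix C. For $p=2$ and $r\le2$, the bound is at most $\mathcal O(\epsilon^{-2})$, the rate that [1] obtains under uniqueness. For $p=2$ and analytic objectives, it is $o(\epsilon^{-2})$ at every depth.

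**Theorem 4.8 (Stochastic Setting).** *Let Assumptions 4.1–4.3 and 4.5 hold with $r\ge2$. There is $c>0$ such that, if $\delta\le c\,\epsilon^3/\log(1/\beta)$, then with probability at least $1-\beta$, Loop-BiO stops at an $\epsilon$-stationary state after*

$$\mathcal O\big(\epsilon^{-(4-\nu-2/r)}\log(1/(\beta\epsilon))\big)$$

*queries.*

The proof is in Appendix D. We next show that the exponents obtained for $\nu=2$ cannot be improved.

**Theorem 4.9 (Lower Bounds).** *Consider any nondegenerate instance satisfying Assumptions 4.1–4.3. Suppose that $z_0\notin Z$ and that every point of $Z$ has depth exactly $r\ge2$. Fix any $K>0$.*

*1) For each $p\in[1,2]$, there is a deterministic solver of order $p$ against which every query sequence that reaches an $\epsilon$-stationary state has length*

$$T=\begin{cases}\Omega(\log(1/\epsilon)),&p=r=2,\\[2pt] \Omega\big(\epsilon^{-(r-p)/(r(p-1))}\big),&1<p<r.\end{cases}$$

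*For $p=1$, no query sequence reaches such a state.*

*2) Suppose also that $\mathcal D^{r-1}(z)$ has codimension at least two in $T_z\mathcal M$ for every $z\in Z$. Then there is a stochastic solver against which every run that reaches an $\epsilon$-stationary state has length $T=\Omega(\epsilon^{-(2-2/r)})$.*

*These solvers are exact ($\delta=0$) and do not depend on $\epsilon$. They use only the current state and query, and they obey their drift bounds at all states and step lengths.*

The proof is in Appendix E. Because it covers every run, it applies to randomized learners and to learners who know $f$, $g$ and the solver.

It remains to determine $r$. Consider an overparameterized least-squares problem

$$g=\tfrac12\|c\|^2,\qquad c:\mathbb R^{d+d_l}\to\mathbb R^m,\qquad m\ge1,\quad k=d_l-m\ge1.$$

Put $m'=\min\{m,d\}$, and define integers $\omega_j$ and $r_*$ by

$$\prod_{j\ge1}(1-t^j)^{\omega_j}=(1-t)^{d-m'}-m't,\qquad r_*=\min\{q:\omega_2+\dots+\omega_q\ge k\}.\tag{6}$$

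In particular, $\omega_1=d$ and $\omega_2=\binom d2-\binom{d-m'}2$.

**Theorem 4.10 (Generic Depth).** *Let $d\ge2$. There is $R=R(d,k,m)$ with the following property. Let $c_0$ be smooth, with $\nabla c_0$ bounded and the $m$-th singular value of $\nabla_yc_0$ bounded away from zero. Let $f_0$ be smooth, with $f_0(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. Set*

$$c=c_0+e^{-\|z\|^2}Q(z),\qquad f=f_0+\langle b,z\rangle,$$

*where $Q$ is a polynomial map of degree at most $R$. For Lebesgue-almost every sufficiently small $(Q,b)$, and for every initial state, the instance is nondegenerate and satisfies Assumptions 4.1–4.3 with $r=r_*$. At every $z\in Z$,*

$$\dim\mathcal D^q(z)=\min\{d+k,\ \omega_1+\dots+\omega_q\}\quad\text{for all }q.\tag{7}$$

The proof is in Appendix F. Let $T(\epsilon)$ be the least number of queries with which some learner reaches an $\epsilon$-stationary state, with probability at least $1/2$, against every exact solver of a given class. Combining the four theorems gives the following.

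**Corollary 4.11.** *For the generic instances of Theorem 4.10 and every non-stationary $z_0$, solvers of order $2$ give*

$$T(\epsilon)=\begin{cases}\Theta(\log(1/\epsilon)),&k\le\binom d2-\binom{d-m'}2,\\[2pt] \Theta\big(\epsilon^{-(1-2/r_*)}\big),&\text{otherwise.}\end{cases}$$

*Solvers of order $p\in(1,2)$ give $\Theta(\epsilon^{-(r_*-p)/(r_*(p-1))})$, and solvers of order $1$ give $T(\epsilon)=\infty$. Stochastic solvers give $\widetilde\Theta(\epsilon^{-(2-2/r_*)})$, provided that $k\ne1+\sum_{j=2}^{r_*-1}\omega_j$. Loop-BiO attains all the finite rates.*

## 5 Examples

The table evaluates Eq. (6). Its first four rows give the range of $k$ for each depth. The stochastic lower bound covers every $k$ in a range except the first.

| Dimensions | $r_*=2$ | $r_*=3$ | $r_*=4$ | $r_*=5$ |
|---|---|---|---|---|
| $d=2$ | 1 | 2–3 | 4–6 | 7–12 |
| $d=3,\ m=1$ | 1–2 | 3–7 | 8–17 | 18–41 |
| $d=3,\ m\ge2$ | 1–3 | 4–11 | 12–29 | 30–77 |
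| $d=10,\ m\ge9$ | 1–45 | 46–375 | 376–2850 | 2851–22848 |
| Queries, order 2 | $\log(1/\epsilon)$ | $\epsilon^{-1/3}$ | $\epsilon^{-1/2}$ | $\epsilon^{-3/5}$ |
| Queries, stochastic | $\epsilon^{-1}$ | $\epsilon^{-4/3}$ | $\epsilon^{-3/2}$ | $\epsilon^{-8/5}$ |

**Example 1) One Synthetic Data Point.** Let $c=y_2-x_1-x_2y_1$, so that the LL fits a line through a point chosen by the learner. In the coordinates $(x_1,x_2,y_1)$ on $\mathcal M$,

$$X_1=\partial_{x_1}-\frac{x_2}{1+x_2^2}\partial_{y_1},\qquad X_2=\partial_{x_2}-\frac{x_2y_1}{1+x_2^2}\partial_{y_1},\qquad [X_1,X_2]=\frac{\partial_{y_1}}{(1+x_2^2)^2}.$$

Thus the depth is $2$ everywhere. Take $f=\frac12\|x\|^2+\frac12(y_1-a)^2$. The hypergradient vanishes at the origin, where $f=a^2/2$. Yet the only stationary point of Problem (1) has value $0$, and Loop-BiO approaches it linearly against every exact solver of order $2$.

**Example 2) Data Weighting under Interpolation.** Suppose $x$ assigns positive weights to losses that can all be minimized simultaneously. Then $S(x)$ is constant, $J=0$, and all brackets vanish. If $k\ge1$, the depth is infinite. A gradient solver started at a solution never moves, so a condition such as Assumption 4.3 is needed.

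## 6 Conclusion

We determined the response complexity of LL agnostic bilevel optimization with non-unique solutions and a warm-started solver. On nondegenerate instances, the exponent depends only on the solver's drift and on the bracket depth, apart from one stochastic boundary case that remains open. For generic least-squares problems, the depth is an explicit function of the dimensions. A learner that sees only responses attains the same exponent as one that knows the entire problem.

## A Discussion

### A.1 Differentiable Branches

Suppose an exact solver of order $p>1$ always returned $y^\dagger(x_t)$ for a differentiable branch $y^\dagger$. Letting $h_t\to0$ gives $\nabla y^\dagger=J$. All the fields $X_i$, and hence all their brackets, would then be tangent to the $d$-dimensional graph of $y^\dagger$. For $k\ge1$, this contradicts finite depth. The branch hypothesis of [1] therefore suits solvers that restart from a fixed point, but it generically excludes warm-started gradient solvers.

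### A.2 Scope

The lower bounds concern the worst solver in a class. A particular solver, such as gradient descent with a fixed step size, may be easier to control. We do not optimize the constants or their dependence on dimension. The choice of $\Lambda$ and $s_0$ depends on the instance, as a step size usually does. The stochastic complexity is not determined when $\mathcal D^{r-1}$ has codimension one.

## B Supporting Lemmas

Write $H=\nabla^2_{yy}g$. The first lemma is a parametric version of a result of Rebjock and Boumal [23].

**Lemma B.1.** *Under Assumption 4.1, $\mathcal M$ is a closed embedded smooth manifold of dimension $d+k$, where $k=\dim\ker H$ is constant. The fields $X_i$ are smooth. Moreover, $X_i$ is the unique tangent vector whose $x$-component is $\mathbf e_i$ and whose $y$-component is orthogonal to $T_yS(x)=\ker H$.*

*Proof.* By the error bound, the graph of $S$ is the closed set $\{\nabla_yg=0\}$. Fix a point $z$ of it, and split $y=(u,v)$ along the kernel and range of $H(z)$. Near $z$, the implicit function theorem writes $\{\nabla_vg=0\}$ as a smooth graph $v=\psi(x,u)$.

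Let $F(x,u)=\nabla_ug(x,u,\psi(x,u))$. Both $F$ and $\nabla_uF$ vanish at $z$. Hence $\|\nabla_uF\|\le1/(2\kappa)$ on a convex neighborhood. For $(x,u)$ sufficiently close, the error bound gives $(u',v')\in S(x)$ in this neighborhood with $\|u-u'\|\le\kappa\|F(x,u)\|$. Since $F(x,u')=0$, we obtain $\|F(x,u)\|\le\frac12\|F(x,u)\|$. So $F=0$, and the graph of $\psi$ is locally the graph of $S$.

The dimension of a connected manifold is constant, so $H$ has constant rank and $H^\dagger$ is smooth on $\mathcal M$. Tangent vectors $(a,b)$ satisfy $\nabla^2_{yx}g\,a+Hb=0$, and every $a$ occurs. By dimension, all solutions of this equation are tangent. The solution with $a=\mathbf e_i$ and $b\perp\ker H$ is $X_i$. ∎

**Lemma B.2.** *Let $z_{t-1}\in\Omega$, and let $\tau=h_t+\delta$ be small. Suppose the solver runs*

$$y^{j+1}=y^j-\eta_jB_j\nabla_yg(x_t,y^j),\qquad y^0=\bar y_{t-1},$$

*and returns $\bar y_t$ within distance $\delta$ of $S(x_t)$. Let each state be the solution nearest to the response. Assume $\eta_j\ge0$, $\|B_j\|\le C$ and $\sum_j\eta_j\|\nabla_yg(x_t,y^j)\|\le C\tau$.*

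*1) If $\|B_j-I\|\le C\tau^{p-1}$, the solver has order $p$.*

*2) If each $B_j$ has conditional mean $I$ given the past and $\eta_j$, the solver satisfies Assumption 4.5.*

The length condition holds for a small constant step size and symmetric $B_j$ with spectrum in $[1/2,2]$. Indeed, the first gradient is $\mathcal O(\tau)$, and the error bound gives local linear convergence.

*Proof.* All points involved are within $\mathcal O(\tau)$ of $z_{t-1}$. Let $P$ project onto $\ker H(z_{t-1})$. Expanding the gradient around the nearest point of $S(x_t)$ and using $PH(z_{t-1})=0$ gives

$$\|P\nabla_yg(x_t,y^j)\|\le C\tau\operatorname{dist}(y^j,S(x_t))\le C\kappa\tau\|\nabla_yg(x_t,y^j)\|.$$

The vectors $\bar y_t-y_t$ and $\bar y_{t-1}-y_{t-1}$ are normal to their solution sets, so their $P$-components are $\mathcal O(\tau^2)$. The transport also changes $Py$ by $\mathcal O(\tau^2)$, because $PJ(z_{t-1})=0$.

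Finally, $\Delta_t$ is a difference of two points of $\mathcal M$ with the same $x$. It is therefore within $\mathcal O(\tau^2)$ of $\{0\}\times\ker H(z_{t-1})$. Together these estimates give

$$\Delta_t=-\sum_j\eta_j\big(0,\,P(B_j-I)\nabla_yg(x_t,y^j)\big)+\mathcal O(\tau^2).$$

In case 1, the sum is $\mathcal O(\tau^p)$. In case 2, it is $\mathcal O(\tau)$ and has mean zero by dominated convergence. ∎

We use three classical facts.

**Fact B.3 (Commutator formula [24]).** Transport along $\rho\Gamma_I^{\pm1}$ sends $z$ to $z\pm\rho^{|I|}X_I(z)+\mathcal O(\rho^{|I|+1})$, uniformly on compact sets.

**Fact B.4 (Privileged coordinates [15], [14, §2.1]).** Let $z^*$ have finite depth, and put $w_j=\min\{q:\dim\mathcal D^q(z^*)\ge j\}$. There are smooth coordinates $\xi_1,\dots,\xi_{d+k}$ centered at $z^*$ such that every derivative of $\xi_j$ along fewer than $w_j$ of the fields $X_i$ vanishes at $z^*$. In any such coordinates, the Taylor expansion of $X_i\xi_j$ contains only monomials $\prod_l\xi_l^{a_l}$ with $\sum_la_lw_l\ge w_j-1$.

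We may take $(\xi_1,\dots,\xi_d)=x-x^*$. This still gives a chart, since $dx$ is injective on $\mathcal D^1(z^*)$ and the other differentials vanish there.

**Fact B.5 (Orbits [10, Chs. 5 and 8]).** If $z$ has finite depth, some map $(t_1,\dots,t_l)\mapsto e^{t_lX_{i_l}}\cdots e^{t_1X_{i_1}}(z)$ has rank $d+k$ at some point. For analytic vector fields, the converse holds by Nagano's theorem.

## C Theoretical Analysis for Loop-BiO in Deterministic Setting

In Appendices C and D, the constants $C,C_1,C_2,\gamma$ do not depend on $\Lambda$ or $s_0$.

Every scale used satisfies $s>\epsilon/\Lambda^2$. Eq. (3) gives $n\le2(\Lambda/s)^{1/(p-1)}$. For small enough $c$, the hypothesis on $\delta$ therefore implies

$$\delta\le\min\{s/n,\ s^2\}.\tag{8}$$

### C.1 Accuracy of a Move

**Lemma C.1.** *If $\mathrm{Move}(I,\pm)$ starts at $z$ with $f(z)\le f(z_0)+\frac12$, it ends at a state $z'$ with*

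$$\|z'-z\mp sX_I(z)\|\le C_1s/\Lambda.\tag{9}$$

*Proof.* Put $\rho=s^{1/|I|}\le s^{1/q}$. The move has $L\le Cn$ steps of length $h=\rho/n$, and $\delta\le h$ by Eq. (8). Each step displaces the state by at most $Ch$. By induction, the state stays within $C\rho$ of $z$. For small $s_0$ it thus stays in $\Omega$, and the drift bound applies throughout.

Extend the fields $X_i$ from a neighborhood of $\Omega$ in $\mathcal M$ to compactly supported smooth fields on $\mathbb R^{d+d_l}$. Let $z^0=z,\dots,z^L=z'$ be the states of the move and $\Delta^j$ its drifts. Let $F_j$ be the composition of the transports of steps $j+1,\dots,L$. Each $F_j$ is a flow for bounded total time, so its first two derivatives are bounded uniformly. Telescoping gives

$$z'-F_0(z)=\sum_{j=1}^L\big[F_j(z^j)-F_j(z^j-\Delta^j)\big].\tag{10}$$

By Eq. (3), the right side has norm at most $Cnh^p=C\rho^pn^{1-p}\le Cs/\Lambda$. Fact B.3 gives $\|F_0(z)-z\mp sX_I(z)\|\le Cs\rho$. Finally, $\rho\le s_0^{1/R}\le1/\Lambda$ for small $s_0$. ∎

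### C.2 Descent in the Upper-Level Objective Function

By Assumption 4.3 and compactness, there are $\gamma,\eta>0$ such that

$$\sum_{|I|\le q}|\langle v,X_I(z)\rangle|\ge2\gamma\|v\|\quad\text{for all }v\in T_z\mathcal M\tag{11}$$

in two cases: for $q=R$ and all $z\in\Omega$, and for $q=r$ and all $z\in\Omega$ with $\|G(z)\|\le\eta$.

**Lemma C.2.** *There is $C_2\ge1$ with the following property. Suppose a sweep goes from $z$ to $z'$, where $f(z)\le f(z_0)+\frac14$ and Eq. (11) holds at $z$. Then both the true and the observed change of $f$ are at most*

$$-\gamma s\|G(z)\|+C_2s^2.$$

*These two changes differ by at most $C_2s^2$, and $\|G(z')\|\le\|G(z)\|+C_2s$.*

*Proof.* A sweep has a bounded number of moves. By induction, Lemma C.1 applies to all of them, and their endpoints lie within $Cs$ of $z$. The last two claims follow from $\delta\le s^2$ and the Lipschitz continuity of $f$ and $G$ near $\Omega$.

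For $z_1,z_2\in\Omega$, the component of $z_2-z_1$ normal to $\mathcal M$ at $z_1$ is $\mathcal O(\|z_2-z_1\|^2)$. Hence

$$|f(z_2)-f(z_1)-\langle G(z_1),z_2-z_1\rangle|\le C\|z_2-z_1\|^2.$$

Put $b_I=s\langle G(z),X_I(z)\rangle$. By Eq. (9), $\mathrm{Move}(I,\pm)$ changes the observed value by $\pm b_I$, up to an error of at most

$$E=C\big(s\|G(z)\|/\Lambda+s^2\big).$$

If the first move for $I$ does not increase the observed value, then $b_I\le E$, and the change is at most $b_I+E\le-|b_I|+3E$. Otherwise $b_I\ge-E$, and the three moves change the observed value by at most $-b_I+3E\le-|b_I|+5E$.

Summing over $I$ and using Eq. (11) bounds the observed change by $-2\gamma s\|G(z)\|+CE$. Taking $\Lambda$ large and enlarging $C_2$ proves the lemma. ∎

### C.3 Descent in the Potential Function

Between sweeps, define the potential $W=f(z)+4C_2s^2$.

**Lemma C.3.** *Each sweep at scale $s$ decreases $W$ by at least $s^2$. Between sweeps, $s<s_0$ implies $\|G(z)\|\le\Lambda^2s$.*

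*Proof.* Choose $\Lambda$ and then $s_0$ so that

$$\Lambda\ge15C_2,\qquad \frac{\Lambda+C_2}{\gamma}+C_2\le\frac{\Lambda^2}2,\qquad \Lambda^2s_0\le\eta,\qquad 4C_2s_0^2\le\frac14.$$

We argue by induction over the sweeps. Since $W$ has not increased, $f(z)\le f(z_0)+\frac14$. If $s=s_0$, then $q=R$. If $s<s_0$, then $\|G(z)\|\le\Lambda^2s\le\eta$. In both cases, Lemma C.2 applies.

After a failure, $W$ changes by at most $C_2s^2-3C_2s^2\le-s^2$. Failure also implies $-\Lambda s^2<-\gamma s\|G(z)\|+C_2s^2$. Therefore

$$\|G(z')\|\le\Big(\frac{\Lambda+C_2}\gamma+C_2\Big)s\le\Lambda^2\frac s2.$$

After a success, $W$ changes by at most $(-\Lambda+C_2+12C_2)s^2\le-s^2$. If the new scale is below $s_0$, it equals $2s$, and $\|G(z')\|\le\Lambda^2s+C_2s\le2\Lambda^2s$. ∎

### C.4 Proof of Theorem 4.7

The potential is bounded below, so the algorithm stops. At that time $s\le\epsilon/\Lambda^2<s_0$, and Lemma C.3 shows that the state is $\epsilon$-stationary.

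The sweeps at scale $s_0$ use $\mathcal O(1)$ queries in total. Now fix $s<s_0$, and consider the values of $W$ at the starts of the sweeps at scale $s$. By Lemma C.3, any two of them differ by at least $s^2$. By the same lemma and Eq. (5), all of them lie within $\mathcal O(s^\nu)$ of the finite set $V$. So there are $\mathcal O(s^{\nu-2})$ such sweeps.

By Eq. (3) with $q=r$, each of them uses $\mathcal O(s^{-\alpha})$ queries. Summing $s^{\nu-2-\alpha}$ over the scales $s=2^{-j}s_0>\epsilon/\Lambda^2$ proves the theorem. ∎

## D Theoretical Analysis for Loop-BiO in Stochastic Setting

Eq. (4) gives $n=\mathcal O(s^{-2}\log(1/\beta))$. The hypothesis on $\delta$ therefore again implies Eq. (8).

### D.1 Accuracy of a Move

**Lemma D.1.** *Under Assumption 4.5, the conclusion of Lemma C.1 holds with conditional probability at least $1-(\beta s)^\Lambda$, given the history before the move.*

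*Proof.* Each step still displaces the state by at most $Ch$. So the move stays in $\Omega$, and Eq. (10) holds. Its $j$-th summand equals

$$DF_j(z^j-\Delta^j)\,\Delta^j+\mathcal O(h^2).$$

The point $z^j-\Delta^j$ is determined before the $j$-th response. Hence the summand has norm at most $Ch$ and conditional mean of norm at most $Ch^2$.

Apply Azuma's inequality to each coordinate. For every $\tau\ge1$, with probability at least $1-e^{-\tau}$,

$$\|z'-F_0(z)\|\le C\rho^2/n+C\rho\sqrt{\tau/n}.$$

Take $\tau=\Lambda\log(1/(\beta s))$. Since $\rho\le s^{1/q}$, Eq. (4) bounds the right side by $Cs/\Lambda$. Fact B.3 finishes the proof as before. ∎

### D.2 Proof of Theorem 4.8

Call a move *inaccurate* if it violates Eq. (9). Lemmas C.2 and C.3 use the drift bound only through Eq. (9), so they hold until the first inaccurate move. Up to and including that move, the decrease of $W$ permits at most $Cs^{-2}$ moves at scale $s$.

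By Lemma D.1, for $\Lambda\ge3$ and small $s_0$, the probability that any move is inaccurate is at most

$$\sum_{s=2^{-j}s_0}Cs^{-2}(\beta s)^\Lambda\le2Cs_0\beta\le\beta.$$

If no move is inaccurate, the count of sweeps in Appendix C.4 applies. A sweep at scale $s<s_0$ now uses $\mathcal O(s^{2/r-2}\log(1/(\beta s)))$ queries. The top scale uses $\mathcal O(\log(1/\beta))$ queries in total. Summing over the scales proves the theorem. ∎

## E Theoretical Analysis of the Lower Bounds

Near each stationary point, the solver pushes the deepest coordinates away from zero. These pushes never help the learner, and short paths cannot undo them. Set $l=1$ in the deterministic case and $l=2$ in the stochastic case.

### E.1 A Gauge around a Stationary Point

Fix $z^*\in Z$, and take the coordinates of Fact B.4, beginning with $x-x^*$. Let $\phi\in\mathbb R^l$ consist of the last $l$ coordinates. By hypothesis, these have weight $r$, and all weights are at most $r$. With $L=r!$, define

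$$N=\Big(\sum_{j\le d+k-l}\xi_j^{2L/w_j}+\|\phi\|^{2L/r}\Big)^{1/(2L)}.$$

Choose disjoint charts for the points of $Z$, none containing $z_0$. Choose $\rho_0\le1$ so that $U=\{N\le\rho_0\}$ is compact in each chart.

**Lemma E.1.** *There is $C_3\ge1$ such that, along any transport inside $U$ parameterized by the length traveled in $x$, the function $N$ is $C_3$-Lipschitz and $\|\dot\phi\|\le C_3N^{r-1}$.*

*Proof.* We have $|\xi_j|\le N^{w_j}$. Fact B.4 and Taylor's theorem give $|X_i\xi_j|\le CN^{w_j-1}$, which proves the second claim. Differentiating the polynomial $N^{2L}$ then gives $|X_i(N^{2L})|\le CN^{2L-1}$. Thus $|X_iN|\le C$ wherever $N>0$, and continuity gives the first claim. ∎

### E.2 The Solvers

Given $x_t$, the solver computes $\tilde z_t=\mathcal T_{x_t-x_{t-1}}(z_{t-1})$. If $\tilde z_t$ is in none of the sets $U$, the solver returns it. Otherwise, it *pushes* $\tilde z_t$ by changing $\phi$ and keeping the other coordinates fixed. Put $\hat h_t=\min\{h_t,1\}$, and fix a small $\theta>0$.

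- In the deterministic case, it adds $\theta\hat h_t^p\operatorname{sign}(\phi)$ to $\phi$, with $\operatorname{sign}(0)=1$.
- In the stochastic case, it picks a unit vector $v\in\mathbb R^2$ perpendicular to $\phi$. It adds $\pm\theta\hat h_tv$ to $\phi$, with a fair random sign.

For small $\theta$, the result stays in the chart. It has the same $x$, so it is an exact LL solution.

The inverse chart is smooth. Hence the deterministic drift is at most $C\theta h_t^p$. The stochastic drift is at most $C\theta h_t$, and its mean is at most $C\theta^2h_t^2$. For small $\theta$, both solvers satisfy their assumptions with the given $K$.

A deterministic push increases $|\phi|$ by exactly $\theta\hat h_t^p$. A stochastic push increases $\|\phi\|^2$ by exactly $\theta^2\hat h_t^2$, whichever sign is drawn. In particular, no push decreases $N$.

### E.3 Proof of Theorem 4.9

Suppose $z_T$ is $\epsilon$-stationary. By nondegeneracy, it is within $\mathcal O(\epsilon)$ of some $z^*\in Z$. In that chart, $N(z_T)\le\rho$, where $\rho=C\epsilon^{1/r}$. Put

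$$\ell_t=\sum_{j=t+1}^Th_j,\qquad\rho_1=\frac{\rho_0}{2C_3}.$$

Consider any $t$ with $\rho+\ell_t\le\rho_1$, and trace the run backwards from $z_T$ to $z_t$. Every state in $U$ was produced by a push in the same chart. Undoing a push does not increase $N$, and undoing a transport increases $N$ at rate at most $C_3$. Consequently, this part of the run stays in $U$ and satisfies

$$N\le N_t\triangleq C_3(\rho+\ell_t)\le\rho_0/2.$$

Since $z_0\notin U$, we must have $t\ge1$. In particular,

$$\rho+\ell_0>\rho_1.\tag{12}$$

Steps $t,\dots,T$ all end with a push. By Lemma E.1, the transports of steps $t+1,\dots,T$ change $\phi$ with total variation at most $C_3N_t^{r-1}\ell_t\le N_t^r$. Also, $\|\phi\|\le N_t^r$ throughout. Telescoping $|\phi|$ in the deterministic case and $\|\phi\|^2$ in the stochastic case gives, respectively,

$$\theta\sum_{j=t}^T\hat h_j^p\le2N_t^r,\qquad\theta^2\sum_{j=t}^T\hat h_j^2\le3N_t^{2r}.$$

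Let $(a,b)=(p,r)$ in the first case and $(a,b)=(2,2r)$ in the second. We have shown that

$$\sum_{j=t}^T\hat h_j^a\le C_4(\rho+\ell_t)^b\qquad\text{whenever }\rho+\ell_t\le\rho_1.\tag{13}$$

*Case $a<b$.* Take $\epsilon$ small enough that $2\rho\le\rho_1$. By Eq. (12) and $\ell_T=0$, some $t$ satisfies $\ell_t\le\rho<\ell_{t-1}$. Then $\sum_{j\ge t}\hat h_j\ge\min\{1,\ell_{t-1}\}\ge\rho$. Hölder's inequality and Eq. (13) give

$$\rho^aT^{1-a}\le C_4(2\rho)^b.$$

For $a=1$, this is impossible when $\epsilon$ is small. For $a>1$, it gives $T=\Omega(\epsilon^{-(b-a)/(r(a-1))})$. This is the claimed polynomial bound in each setting.

*Case $a=b=2$.* Decrease $\rho_1$ so that $\sqrt{C_4}\,\rho_1<1$. This preserves Eqs. (12) and (13). Whenever $\rho+\ell_t\le\rho_1$, Eq. (13) gives $h_t=\hat h_t\le\sqrt{C_4}(\rho+\ell_t)$, and therefore

$$\rho+\ell_{t-1}\le(1+\sqrt{C_4})(\rho+\ell_t).$$

This quantity equals $\rho$ at time $T$ and exceeds $\rho_1$ at time $0$. Hence $T=\Omega(\log(1/\epsilon))$. ∎

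## F Theoretical Analysis of the Generic Depth

For small $Q$, the $m$-th singular value of $c_y=\nabla_yc$ is at least some $\mu>0$. The flow $\dot y=-c_y^\dagger c$ converges to a zero of $c$ along a path of length at most $\|c\|/\mu$. Also, $\|\nabla_yg\|\ge\mu\|c\|$. So the error bound holds with $\kappa=\mu^{-2}$. On $\{c=0\}$, the matrix $J=-c_y^\dagger c_x$ is bounded. Since $f$ is coercive, Assumptions 4.1 and 4.2 hold.

By Lemma B.1, the fields $X_i$ depend only on $\mathcal M$. After a rotation $y=(u,v)$, the manifold is locally a graph $v=\psi(x,u)$ with $u\in\mathbb R^k$. Transport is then characterized by

$$\dot u+\psi_u^\top\dot v=0,\qquad\dot v=\psi_x\dot x+\psi_u\dot u.\tag{14}$$

Equivalently, $\dot u=-(I+\psi_u^\top\psi_u)^{-1}\psi_u^\top\psi_x\dot x$. This defines smooth fields for every smooth $\psi$, and analytic fields for polynomial $\psi$.

### F.1 The Largest Possible Growth

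Let $\mathfrak L$ be the graded Lie algebra generated by $E_1,\dots,E_d$, subject only to the relations $[E_i,E_j]=0$ for $i,j>m'$.

Its enveloping algebra has a basis of words in which single letters from $E_1,\dots,E_{m'}$ alternate with possibly empty monomials in the commuting letters. With $A=(1-t)^{-(d-m')}$, its Hilbert series is thus $A/(1-m'tA)$. By the Poincaré–Birkhoff–Witt theorem and Eq. (6), the degree-$j$ part of $\mathfrak L$ has dimension $\omega_j$.

Sending all generators except $E_1,E_d$ to zero maps $\mathfrak L$ onto a free Lie algebra on two generators. Hence every $\omega_j\ge1$, and $r_*$ is finite.

**Lemma F.1.** *Wherever $\operatorname{rank}c_x=m'$, we have $\dim\mathcal D^q\le\omega_1+\dots+\omega_q$.*

*Proof.* Near such a point, the vectors $(a,0)$ with $c_xa=0$ form a subbundle of $\mathcal D^1$ of rank $d-m'$. It is the kernel of the differential of $(x,y)\mapsto y$ on $\mathcal M$. By the constant rank theorem, it is locally spanned by commuting fields.

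Complete these to a frame of $\mathcal D^1$. By the Leibniz rule, the spaces $\mathcal D^q$ do not depend on the frame. The new frame satisfies the relations of $\mathfrak L$, so $\mathcal D^q$ is a linear image of the part of $\mathfrak L$ of degree at most $q$. ∎

**Lemma F.2.** *There is a smooth $\psi$ with $\psi(0)=0$ and $\operatorname{rank}\psi_x(0)=m'$ for which Eq. (7) holds at the origin.*

*Proof.* Take the quotient of $\mathfrak L$ by all degrees above $r_*$ and by a suitable subspace in degree $r_*$. This gives a graded nilpotent Lie algebra of dimension $d+k$. Choose a homogeneous basis $E_1,\dots,E_d,F_1,\dots,F_k$, ordered by degree. On its simply connected group, use the coordinates

$$(x,\zeta)\mapsto\exp\Big(\sum_{i\le m'}x_iE_i+\sum_j\zeta_jF_j\Big)\exp\Big(\sum_{i>m'}x_iE_i\Big).$$

The left-invariant fields of the generators are

$$Y_i=\partial_{x_i}\quad(i>m'),\qquad Y_i=\partial_{x_i}+\sum_jP_{ji}\,\partial_{\zeta_j}\quad(i\le m').$$

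By the Baker–Campbell–Hausdorff formula, $P_{ji}$ is a polynomial of weighted degree $\deg F_j-1$. In particular, it depends only on $x$ and $\zeta_1,\dots,\zeta_{j-1}$. The fields $Y_i$ have the growth in Eq. (7).

We now realize these fields as a limit of transports. For $\lambda>0$, set $u_j=\lambda^j\zeta_j$ and

$$\psi_i=x_i-\sum_{j=1}^k\lambda^{2j}P_{ji}\,\zeta_j\quad(i\le m'),\qquad\psi_i=0\quad(m'<i\le m).$$

The first equation in (14) becomes $\lambda^{2j}\dot\zeta_j+\sum_i(\partial_{\zeta_j}\psi_i)\dot v_i=0$. The triangular form of the $P_{ji}$ gives

$$\partial_{\zeta_j}\psi_i=-\lambda^{2j}P_{ji}-\sum_{l>j}\lambda^{2l}\zeta_l\,\partial_{\zeta_j}P_{li}.$$

After division by $\lambda^{2j}$, Eq. (14) reads

$$\dot\zeta_j=\sum_{i\le m'}\big(P_{ji}+\mathcal O(\lambda^2)\big)\dot v_i,\qquad\dot v_i=\dot x_i+\mathcal O(\lambda^2)\cdot(\dot x,\dot\zeta).$$

All coefficients are polynomials in $(x,\zeta,\lambda)$. The resulting fields are therefore smooth in $(x,\zeta,\lambda)$ near zero, and they equal $Y_i$ at $\lambda=0$.

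Rank is lower semicontinuous, so for small $\lambda>0$ their growth at the origin is at least that in Eq. (7). Lemma F.1, applied to $c=v-\psi$, gives equality. ∎

### F.2 Points of Large Depth Are Rare

Let $\mathcal J_R$ be the vector space of Taylor polynomials of order $R$ (*$R$-jets*) at the origin of maps $c$ with $c(0)=0$. Let $\mathcal U_R$ be the subset where $c_y(0)$ has rank $m$. Brackets of length at most $R$ at the origin are rational functions on $\mathcal U_R$, whose denominators are powers of $\det(c_yc_y^\top)$. Therefore

$$\Sigma_R=\{j\in\mathcal U_R:\dim\mathcal D^R(0)<d+k\}$$

is cut out of $\mathcal U_R$ by polynomial equations.

**Lemma F.3.** *Every jet in $\mathcal U_R$ is the jet of a map with finite depth at the origin.*

*Proof.* Represent the jet by a map $c$ whose zero set is locally $v=\psi(x,u)$. If $\tilde\psi$ has the same $R$-jet as $\psi$, then $c(x,u,v-\tilde\psi+\psi)$ has the same $R$-jet as $c$, and its zero set is locally the graph of $\tilde\psi$. So it suffices to find such a $\tilde\psi$ of finite depth.

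Let $\psi^\flat$ and $\psi^\sharp$ be supported in the open unit ball. Near the origin, let them agree with $\psi$ and with the map of Lemma F.2, respectively. For $\psi^\flat$, the $X_1$-trajectory from the origin is at some point $(\mathbf e_1,u^\flat)$ at time $1$. For $\psi^\sharp$, it is at some point $(-\mathbf e_1,u^\sharp)$ at time $-1$. Define

$$\hat\psi(x,u)=\psi^\flat(x,u)+\psi^\sharp(x-2\mathbf e_1,\ u-u^\flat+u^\sharp).$$

The two supports lie on opposite sides of $x_1=1$. At time $2$, the $X_1$-trajectory from the origin therefore reaches the center of the second ball, which has finite depth. By Fact B.5, some composition of flows starting at the origin has rank $d+k$.

This rank condition survives $C^2$-small changes of $\hat\psi$ on a large ball. Approximate $\hat\psi$ there in $C^{R+2}$ by a polynomial, and correct its $R$-jet at the origin. The resulting polynomial $\tilde\psi$ has the required jet and retains the rank condition. Its fields are analytic, so the converse in Fact B.5 gives finite depth at the origin. ∎

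The next lemma follows a standard argument of Tougeron [25].

**Lemma F.4.** *The codimension of $\Sigma_R$ in $\mathcal J_R$ tends to infinity with $R$.*

*Proof.* The Zariski closure of $\Sigma_R$ has finitely many irreducible components, and each meets $\mathcal U_R$. By Lemma F.3, for all large $R'$, each component $Y$ contains a jet with an extension in $\mathcal U_{R'}\setminus\Sigma_{R'}$.

The preimage of $Y$ in $\mathcal J_{R'}$ is the product of $Y$ and a vector space, so it is irreducible. The equations of $\Sigma_{R'}$ do not all vanish on it. A proper algebraic subset of an irreducible real algebraic set has smaller dimension [26, §2.8]. Since $\Sigma_{R'}$ lies over $\Sigma_R$, its codimension is strictly larger. Iterating proves the lemma. ∎

### F.3 Proof of Theorem 4.10

Choose $R\ge r_*$ so that $\Sigma_R$ has codimension greater than $d+k$. Let $D$ be the dimension of the space of polynomials $Q$.

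For fixed $z$, the map from $Q$ to the $R$-jet of $c$ at $z$ is an affine bijection, and it depends smoothly on $z$. Thus $\dim\mathcal J_R=D-m$. For each $j\in\mathcal J_R$, there is a unique $Q(z,j)$ for which $c$ has jet $j$ at $z$, and $Q(z,j)$ is smooth in $(z,j)$. Below we use that a semialgebraic set is a finite union of manifolds [26], and that a smooth image of a manifold in a space of larger dimension is null.

*Finite depth.* If some zero of $c$ has depth greater than $R$, then $Q$ lies in the image of $\mathbb R^{d+d_l}\times\Sigma_R$. This domain has dimension less than

$$(d+d_l)+(D-m)-(d+k)=D.$$

So the image is null.

*Growth at stationary points.* Let $\Sigma^*\subset\mathcal U_R$ consist of the jets for which $\operatorname{rank}c_x<m'$, or for which some $\dim\mathcal D^q$ with $q\le r_*$ is smaller than in Eq. (7). By Lemma F.2, $\Sigma^*$ lies in a proper algebraic subset of $\mathcal J_R$. By Lemma F.1, Eq. (7) holds outside $\Sigma^*$.

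A zero $z$ of $c$ is stationary exactly when $b=\nabla c(z)^\top\lambda-\nabla f_0(z)$ for some $\lambda\in\mathbb R^m$. The pairs $(Q,b)$ that have a stationary point with jet in $\Sigma^*$ thus lie in a smooth image of $\mathbb R^{d+d_l}\times\Sigma^*\times\mathbb R^m$. This domain has dimension at most $D+d+d_l-1$, so these pairs form a null set.

*Nondegeneracy.* For fixed $Q$ and almost every $b$, the restriction of $f_0+\langle b,\cdot\rangle$ to the manifold $\{c=0\}$ is a Morse function [27, §1.7]. The exceptional set of pairs $(Q,b)$ is $\sigma$-compact, hence measurable, and Fubini's theorem shows that it is null.

Outside the union of these three null sets, all the claims hold. ∎
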